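# Absolute Algebraic Connectivity Sets the Finite-Gain Attack Margin of Linear Distributed Optimization on Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how far resilience to bounded injections extends to injections that grow with the intercepted messages. Every channel is subject to an attack whose $L_2$ gain from the message on that channel is at most $\gamma$. We consider finite-dimensional continuous-time algorithms that are linear and time-invariant apart from the local gradients, applied to scalar, smooth, strongly convex objectives with condition number $\kappa$. On every fixed connected graph, the largest gain tolerated by globally stable algorithms of arbitrarily high accuracy is $(1+o(1))\sqrt{n\lambda^*/\kappa}$ as $\kappa\to\infty$. Here $n$ is the number of agents and $\lambda^*$ is the largest algebraic connectivity under edge weights of total one. An explicit algorithm with at most one virtual state per agent attains this value asymptotically. On paths and cycles the margin is of order $1/(n\sqrt\kappa)$, uniformly in $n$ and $\kappa\ge2$.**

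***Index Terms*—Distributed optimization, false data injection, finite-gain attacks, fundamental limits, algebraic connectivity**

## I. INTRODUCTION

Distributed optimization lets a group of agents minimize the sum of their private objectives by exchanging messages with their neighbors. An adversary who can alter these messages may bias the agents' estimates or make them diverge. A designer therefore needs to know how strong an attack can be tolerated on a given network.

One line of work limits the number of corrupted agents and discards extreme values, which calls for a highly connected network [3]. Another allows every link to be corrupted but limits the size of the injections [1], [2]. In particular, Gusrialdi and Qu [1] couple each estimate to a virtual state through a gain $\beta$. Increasing $\beta$ attenuates bounded injections on any connected graph, and a redundant message provides a detection test. Their attack model includes bounded injections generated by finite-gain dynamics of the estimates. However, an attacker on a link intercepts the messages, which are themselves amplified by $\beta$. Amplification gives no protection against an injection that scales with the message.

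Perturbations of this kind have been analyzed for particular consensus protocols. The work [4] relates the margin of an uncertain edge weight to effective resistance, and [5] studies multiplicative noise on lattices. Lower bounds for whole classes of distributed optimization algorithms appear in [6], [7], but they concern convergence rates. To our knowledge, the best attack margin over such a class has not been determined.

This paper determines that margin, for large condition numbers, over algorithms that are linear and time-invariant apart from the gradients. The contributions are the following.

- In contrast to [4], [5], we bound the margin of every globally stable and sufficiently accurate algorithm in this class, whatever its gains, virtual states and number of channels (Theorem 1).
- We construct an algorithm that meets this bound, including its constant, on every fixed graph as $\kappa\to\infty$ (Theorem 2). For smooth strongly convex objectives it also attenuates bounded injections by a factor $1/\beta$ in root mean square.
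- Unlike resilience to bounded injections [1], [2], the margin depends on connectivity. On paths and cycles it is of order $1/(n\sqrt\kappa)$ for all $\kappa\ge2$ (Corollary 1).
- For $\beta\ge9$, the algorithm of [1] is destabilized by a message-driven attack of gain $3/\sqrt\beta$ that passes its detection test (Example 1).

Two ideas behind Theorem 1 are classical. Giving each agent its own frame of reference is a matrix analogue of the shifting argument for clock synchronization [11]. Moving signal energy between long time intervals is how scaled small-gain conditions are shown to be necessary for time-varying uncertainty [12], [13]. The algorithm of Theorem 2 modifies the proportional-integral (PI) method [14].

Section II sets up the model and Section III proves the results. Section IV evaluates them on standard graphs, and Section V lists open questions.

## II. PROBLEM FORMULATION

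### A. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1$ for the all-ones vector. For signals,
$$\langle u,v\rangle_T=\int_0^Tu^\top v\,dt,\qquad \|u\|_T^2=\langle u,u\rangle_T,\qquad \operatorname{rms}(u)=\limsup_{T\to\infty}\frac{\|u\|_T}{\sqrt T}.$$
GAS stands for globally asymptotically stable.

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is an undirected connected graph with $n\ge2$ nodes, neighbor sets $\mathcal N_i$ and diameter $\Delta$. Name the ends of each edge $e^+$ and $e^-$. Define matrices $B$ and $B_-$ by $(Bx)_e=x_{e^+}-x_{e^-}$ and $(B_-x)_e=x_{e^-}$.

The largest variance of an embedding of $\mathcal G$ with edges of length at most one is
$$\sigma^2=\max\Big\{\frac1n\sum_i|\varphi_i|^2:\ \varphi_i\in\mathbb R^n,\ \sum_i\varphi_i=0,\ |\varphi_{e^+}-\varphi_{e^-}|\le1\ \text{for all } e\Big\}.\tag{1}$$
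For $W=\operatorname{diag}(w_e)$, let $\lambda_2(B^\top WB)$ be the second smallest eigenvalue of the weighted Laplacian. We use the duality theorem of [8], [9]:
$$\lambda^*:=\max\Big\{\lambda_2(B^\top WB):\ w_e\ge0,\ \sum_ew_e=1\Big\}=\frac1{n\sigma^2}.\tag{2}$$
Multiplied by the number of edges, $\lambda^*$ is Fiedler's absolute algebraic connectivity [10].

### B. Problem Statement

Agent $i$ holds a function $f_i:\mathbb R\to\mathbb R$ and an estimate $x_i$ of the minimizer $x^*$ of $\sum_if_i$.

**Assumption 1.** Each $f_i$ is differentiable, and all difference quotients of $\nabla f_i$ lie in $[\mu,\ell]$, where $\mu=\kappa^{-1/2}$, $\ell=\kappa^{1/2}$ and $\kappa>1$.

The normalization $\mu\ell=1$ only rescales the objectives by a common factor. If $\bar x$ is an increment of the argument and $\bar g$ the corresponding increment of $\nabla f_i$, then $(\bar g-\mu\bar x)(\ell\bar x-\bar g)\ge0$. Equivalently,
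$$\bar x\bar g\ \ge\ \frac{\sqrt\kappa}{\kappa+1}(\bar x^2+\bar g^2).\tag{3}$$

A *linear algorithm* uses finitely many scalar channels, each from an agent to one of its neighbors. Agent $i$ has a finite-dimensional state $\xi_i$ with first entry $x_i$. It sends a vector of messages $y_i$ and receives a vector $y_i^a$, according to
$$\begin{bmatrix}\dot\xi_i\\ y_i\end{bmatrix}=K_i\begin{bmatrix}\xi_i\\ \nabla f_i(x_i)\\ y_i^a\end{bmatrix}.\tag{4}$$
The constant matrices $K_i$ may depend on $\mathcal G$ and $\kappa$, but not on the objectives. Channel $c$ delivers $y_c^a=y_c+\delta_c$, and an injection $\delta_{ui}$ is added to $\dot x_i$. We require the message equations to have a unique solution for given states, gradients and injections.

**Assumption 2.** There are constants $D,D_0\ge0$ such that, for all $T\ge0$, all channels $c$ and all agents $i$,
$$\|\delta_c\|_T\le\gamma\|y_c\|_T+D\sqrt T+D_0,\qquad \|\delta_{ui}\|_T\le D\sqrt T+D_0 .$$

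Bounded injections satisfy Assumption 2 with $\gamma=0$.

**Definition 1.** A linear algorithm is *$\varepsilon$-accurate* if, without attacks,

1. it has a GAS equilibrium for all objectives satisfying Assumption 1;
2. for $f_i(x)=(x-v_i)^2/2$, this equilibrium satisfies $|x_i-x^*|\le\varepsilon\max_j|v_j|$ for all $i$.

It *tolerates* $\gamma$ if $\operatorname{rms}(x)<\infty$ for every initial state, under all objectives and injections satisfying Assumptions 1 and 2.

**Remark 1.** The first condition excludes algorithms with a conserved quantity. An example is the PI method [14], in which a constant injection can make the auxiliary states drift without bound. Nonlinear devices such as quantizers and threshold checks are outside the class (4).

**Example 1.** With $L$ the unweighted Laplacian, the algorithm of [1] is
$$\dot x=-Lx+\beta Lz-\beta\nabla f(x),\qquad \dot z=-(L+I)z-\beta Lx.\tag{5}$$
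Agent $j$ sends $(y_1,y_2,y_3)=(x_j,\ \beta z_j,\ z_j+\beta x_j)$. A receiver uses $y_1^a-y_2^a$ in its $x$-update and $y_3^a$ in its $z$-update, and it raises an alarm unless
$$\beta y_1^a+y_2^a/\beta-y_3^a=0.\tag{6}$$
The vector field in (5) is the negative of a Lipschitz, strongly monotone map, so it has a GAS equilibrium. For the quadratics of Definition 1, this equilibrium solves $(I+L/\beta+\beta L(L+I)^{-1}L)x=v$. Hence, for any $\varepsilon>0$, (5) is $\varepsilon$-accurate when $\beta$ is large.

Take $f_i(x)=x^2/2$, $x_i(0)=0$ and $z_i(0)=1$. On every channel into agent $i$, inject
$$\dot\delta_c=-\delta_c+\gamma y_c/|\mathcal N_i|,\qquad\delta_c(0)=0.$$
This attack has gain at most $\gamma$. The same filter acts on all three channels of a link, so (6) holds at all times.

All agents keep a common state $(x,z)$, which obeys
$$\dot x=-\beta x+X-\beta Z,\quad \dot z=-z+Z+\beta X,\quad \dot X=-X+\gamma x,\quad \dot Z=-Z+\gamma z,$$
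with $X(0)=Z(0)=0$. The Laplace transform of $x$ is $-\beta\gamma(s+1)/\chi(s)$, where
$$\chi(s)=\big((s+\beta)(s+1)-\gamma\big)\big((s+1)^2-\gamma\big)+\beta^2\gamma^2=s^4+\sum_{k=0}^3\chi_ks^k.$$
Let $3/\sqrt\beta\le\gamma\le1$. Then $\chi_3=\beta+3$, $0<\chi_2\le3\beta+3$, $0<\chi_1\le3\beta+1$ and $\chi_0\ge9\beta$. Thus $\chi_1\chi_2<\chi_0\chi_3$, and the Hurwitz determinant $\chi_3(\chi_1\chi_2-\chi_0\chi_3)-\chi_1^2$ is negative. So $\chi$ has a root with positive real part, and the estimates diverge without an alarm.

These injections are unbounded, so this does not contradict [1, Theorem 1]. It shows that the margin of (5) tends to zero as $\beta$ grows.

Our objective is to find the largest margin that is compatible with arbitrarily high accuracy:
$$\gamma^*(\mathcal G,\kappa)=\sup\{\gamma:\ \text{for every }\varepsilon>0,\text{ some }\varepsilon\text{-accurate linear algorithm tolerates }\gamma\}.$$

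## III. MAIN RESULTS

We turn an optimal embedding in (1) into an attack, and optimal weights in (2) into an algorithm. Duality then shows that the two meet.

### A. An Attack on Every Accurate Linear Algorithm

**Theorem 1.** *Let $\theta=1/(\sigma\sqrt{\kappa-1})$ and $\gamma>\theta e^{3\theta\Delta}$. There is $\varepsilon>0$, depending only on $\mathcal G,\kappa,\gamma$, such that no $\varepsilon$-accurate linear algorithm tolerates $\gamma$.*

*More precisely, for each such algorithm there are objectives satisfying Assumption 1, all minimized at $0$, with the following property. For every initial state and every $D_0>0$, some attack satisfying Assumption 2 with $D=0$ and $\delta_u=0$ makes every $\|x_i\|_T$ grow exponentially in $T$.*

*Proof. Step 1: a frame for each agent.* Choose $\mu<\mu'<\ell'<\ell$ and a feasible point of (1) in which every coordinate of every $\varphi_i$ is nonzero. Let $\sigma'^2$ be its variance. Such points come arbitrarily close to optimal: shrink an optimal point slightly, then perturb it subject to $\sum_i\varphi_i=0$. We can therefore arrange that
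$$\theta'=\frac1{\sigma'\sqrt{\ell'/\mu'-1}}\quad\text{satisfies}\quad\gamma':=\theta'e^{3\theta'\Delta}<\gamma .$$

Put $a_i=\theta'\varphi_i$ and $d=\theta'\Delta$. The embedding is centered, so $|\varphi_i|\le\Delta$ and $|a_i|\le d$. On $\mathbb R^{n+1}$, with coordinates $p=0,\dots,n$, define
$$U_i=\begin{bmatrix}1&a_i^\top\\ a_i&I+a_ia_i^\top\end{bmatrix},\qquad U_i^{-1}=\begin{bmatrix}1+|a_i|^2&-a_i^\top\\ -a_i&I\end{bmatrix}.$$
For adjacent $i$ and $j$ we have $|a_i-a_j|\le\theta'$, so
$$|U_iU_j^{-1}-I|\le|U_i-U_j|\,|U_j^{-1}|\le\theta'(1+2d)(1+d+d^2)\le\gamma'.\tag{7}$$

Let $Q=\operatorname{diag}(\mu',\ell',\dots,\ell')$ and $e_0=(1,0,\dots,0)^\top$. Direct multiplication gives
$$h_i:=U_i^{-1}QU_ie_0=\begin{bmatrix}\mu'-(\ell'-\mu')|a_i|^2\\ (\ell'-\mu')a_i\end{bmatrix},\qquad\sum_ih_i=0.\tag{8}$$
The sum vanishes because $\sum_ia_i=0$ and $(\ell'-\mu')\theta'^2\sigma'^2=\mu'$.

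*Step 2: steady states under attack.* For each $p$, consider the attack-free equilibrium for the quadratics with $v_i=(e_0-h_i)_p$. By (8), the minimizer is $(e_0)_p$. At this equilibrium, agent $i$ therefore has estimate $(e_0)_p+O(\varepsilon)$ and gradient $(h_i)_p+O(\varepsilon)$. The implied constants do not depend on the algorithm.

Consider any scalar variable of agent $i$: a state entry, the gradient, a sent message or a received message. List its $n+1$ equilibrium values as a vector, and multiply this vector by $U_i$. We denote the results by bold letters and their coordinates by a superscript $p$.

Equation (4) is linear in these variables, and the same matrix was applied to all of them. Hence each coordinate $p$ satisfies (4) with $\dot\xi_i=0$ and with the number $\mathbf g_i^p$ in place of $\nabla f_i(x_i)$.

On a channel $c$ from $j$ to $i$, the sent vector was multiplied by $U_j$ and the received vector by $U_i$. They differ by
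$$\boldsymbol\delta_c=(U_iU_j^{-1}-I)\mathbf y_c,\qquad\text{so}\quad|\boldsymbol\delta_c|\le\gamma'|\mathbf y_c|\tag{9}$$
by (7). Moreover,
$$\mathbf x_i=U_ie_0+O(\varepsilon),\qquad \mathbf g_i=QU_ie_0+O(\varepsilon).$$
No coordinate of $U_ie_0=(1,a_i^\top)^\top$ is zero. We can thus fix $\varepsilon$, depending only on $\mathcal G,\kappa,\gamma$, such that $\mathbf x_i^p\ne0$ and $q_i^p:=\mathbf g_i^p/\mathbf x_i^p\in(\mu,\ell)$ for all $i$ and $p$.

*Step 3: the objectives.* For $m\in\mathbb Z$, let $p(m)$ be the residue of $m$ modulo $n+1$. For a large number $\Lambda$, let $\nabla f_i$ be the odd function that interpolates linearly between the points
$$\big(\Lambda^m|\mathbf x_i^{p(m)}|,\ \ q_i^{p(m)}\Lambda^m|\mathbf x_i^{p(m)}|\big),\qquad m\in\mathbb Z.$$
The abscissae increase with $m$ when $\Lambda$ is large. The slope between points $m-1$ and $m$ is periodic in $m$, and it tends to $q_i^{p(m)}$ as $\Lambda\to\infty$. Fix $\Lambda$ so that all slopes lie in $[\mu,\ell]$. Then Assumption 1 holds and $\nabla f_i(0)=0$.

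With $P=\Lambda^{n+1}$ we have $\nabla f_i(Px)=P\nabla f_i(x)$. Multiplying a solution and its injections by an integer power of $P$ therefore gives another solution.

By construction, $\nabla f_i(\Lambda^m\mathbf x_i^{p(m)})=\Lambda^m\mathbf g_i^{p(m)}$. So $\Xi_m=\Lambda^m\boldsymbol\xi^{p(m)}$ is an equilibrium under the constant injection $\Lambda^m\boldsymbol\delta^{p(m)}$. The deviation from $\Xi_m$ obeys the attack-free algorithm with gradients
$$u\mapsto\nabla f_i(u+\Lambda^m\mathbf x_i^{p(m)})-\Lambda^m\mathbf g_i^{p(m)}.$$
These satisfy Assumption 1 and vanish at zero. The origin is then an equilibrium of the deviation system, and it must be the GAS one. Thus each $\Xi_m$ is GAS under its injection. Likewise, $0$ is GAS when there is no attack.

*Step 4: the schedule.* A *round at level $0$* applies the injection $\Lambda^p\boldsymbol\delta^p$ for a time $\tau\Lambda^{-2p}$, successively for $p=0,\dots,n$. A *round at level $k\in\mathbb Z$* is the same with all injections multiplied by $P^k$.

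Let $\Omega$ be the union of the closed unit balls around $0,\Xi_{-1},\Xi_0,\dots,\Xi_n$. Convergence to a GAS equilibrium is uniform on compact sets. So for large $\tau$, in a level-0 round starting in $\Omega$, phase $p$ ends within distance one of $\Xi_p$. The integrals over the round satisfy
$$\int\delta_c^2=\tau|\boldsymbol\delta_c|^2,\qquad\int y_c^2=\tau\big(|\mathbf y_c|^2+o(1)\big),\qquad\int x_i^2=\tau\big(|\mathbf x_i|^2+o(1)\big)$$
as $\tau\to\infty$, uniformly over the starting state in $\Omega$.

Channels with $\boldsymbol\delta_c=0$ are never attacked. By (9) and $\gamma'<\gamma$, we can fix $\tau$ and $S_0,S_1>0$ such that every other channel and every agent satisfy
$$\int(\gamma^2y_c^2-\delta_c^2)\ge S_0,\qquad\int\delta_c^2\le S_1,\qquad\int x_i^2\ge S_0.\tag{10}$$
For a level-$k$ round starting in $P^k\Omega$, the right sides of (10) are multiplied by $P^{2k}$. Since $\Xi_n=P\,\Xi_{-1}$, such a round ends in $P^k\Omega\cap P^{k+1}\Omega$. It can be followed by a round at level $k$ or at level $k+1$.

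Choose integers $k_0$ and $R$ with $P^{2k_0}S_1\le D_0^2$ and $RS_0\ge P^2S_1$. The attacker waits until the state enters $P^{k_0}\Omega$. It then plays $R$ rounds at each of the levels $k_0,k_0+1,\dots$.

Each completed round increases $\gamma^2\|y_c\|_T^2-\|\delta_c\|_T^2$. An unfinished round at level $k$ decreases it by at most $P^{2k}S_1$. For $k>k_0$, this loss is covered by the $R$ rounds at level $k-1$. For $k=k_0$, it is at most $D_0^2$. Hence
$$\|\delta_c\|_T^2\le\gamma^2\|y_c\|_T^2+D_0^2\quad\text{for all }T,$$
and Assumption 2 holds. All levels last equally long, and level $k$ adds at least $P^{2k}S_0$ to $\|x_i\|_T^2$. This proves exponential growth. ∎

**Remark 2.** In (9), the same matrix acts on all channels from $j$ to $i$. The injection on a link is therefore always a linear combination of legitimate messages on that link. It passes every static homogeneous linear test on those messages, including (6).

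### B. An Algorithm That Attains the Limit

Take optimal weights in (2) and discard the edges of weight zero. The remaining graph is connected because $\lambda^*>0$. Fix $\nu\in(0,1]$ and $\beta>0$, and put $\eta=\nu\lambda^*/2$. Each agent $i\ne1$ has a virtual state $z_i$, and $z_1\equiv0$.

Each edge $e$ carries two channels in each direction. A hat denotes a received value divided by $\beta$. Agent $e^-$ sends $\beta x_{e^-}$ and $\beta z_{e^-}$. Agent $e^+$ computes a mismatch and a flow,
$$r_e=x_{e^+}-\hat x_e,\qquad F_e=w_e(r_e+z_{e^+}-\hat z_e),$$
and returns $\beta r_e$ and $\beta F_e$. The updates are
$$\begin{aligned}\dot x_i&=-\beta\Big(\nabla f_i(x_i)+\sum_{e^+=i}F_e-\sum_{e^-=i}\hat F_e\Big)+\delta_{ui},\\ \dot z_i&=\beta\eta\Big(\sum_{e^+=i}w_er_e-\sum_{e^-=i}w_e\hat r_e\Big),\qquad i\ne1.\end{aligned}\tag{11}$$
Only one end of an edge computes its flow. A corrupted estimate then enters the two ends with opposite signs and cancels from $\sum_i\dot x_i$. Algorithm (5) lacks this cancellation.

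**Theorem 2.** *There is a constant $C_0$, depending only on $\mathcal G$ and $\nu$, with the following property. Let Assumptions 1 and 2 hold, and suppose that*
$$\psi:=\frac{\sqrt\kappa}{\kappa+1}-(1+\nu)\sigma\gamma-C_0\gamma^2>0.$$
*Then every solution of (11) satisfies*
$$\operatorname{rms}(x-x^*\mathbf 1)\le\frac{C_0}{\psi}\Big(\gamma Y+\frac D\beta\Big),\qquad Y=|x^*|+\sum_i|\nabla f_i(x^*)|.$$
*Without attacks, (11) has a GAS equilibrium with $x=x^*\mathbf 1$.*

*Proof.* Rescaling time and messages reduces the claim to $\beta=1$, with $D$ replaced by $D/\beta$. In this proof $L=B^\top WB$, so $|L|\le\operatorname{tr}L=2$. Let $\Pi$ be the projection that zeroes the first coordinate. The letter $C$ denotes constants that depend only on $\mathcal G$ and $\nu$.

Without attacks, (11) reads $\dot x=-\nabla f(x)-L(x+z)$, $\dot z=\eta\Pi Lx$. It has the equilibrium $(x^*\mathbf 1,z^*)$, where $Lz^*=-\nabla f(x^*\mathbf 1)$ and $z_1^*=0$. From now on, all states and messages denote deviations from this equilibrium, and $g$ denotes the deviation of the gradient. Labeling each injection by the message it corrupts, we have
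$$\begin{aligned}r&=Bx-\delta^x,&\dot x&=-g-B^\top F+B_-^\top\delta^F+\delta_u,\\ F&=W(r+Bz-\delta^z),&\dot z&=\eta\Pi(B^\top Wr-B_-^\top W\delta^r).\end{aligned}\tag{12}$$
For $V=|x|^2/2+|z|^2/(2\eta)$, these equations give
$$\dot V=-x^\top g-r^\top Wr+r^\top W\delta^z-(B_-z)^\top W\delta^r-F^\top\delta^x+(B_-x)^\top\delta^F+x^\top\delta_u.\tag{13}$$
Without attacks, $\dot V\le-\mu|x|^2$. Also, $x\equiv0$ forces $Lz=0$ and hence $z=0$. LaSalle's principle proves the last claim.

Now fix $T$ and drop it from the norms. Put
$$N^2=\|x\|^2+\|g\|^2,\qquad b=(\gamma Y+D)\sqrt T+D_0+|x(0)|+|z(0)|.$$
The equilibrium messages have size at most $CY$. So Assumption 2 implies
$$\|\delta_c\|\le\gamma\|y_c\|+Cb,\qquad\|\delta_u\|\le Cb.\tag{14}$$

*Step 1: a sharp bound on the flows.* Let $\perp$ denote projection onto $\mathbf 1^\perp$, and let $\delta$ collect all injections. Regard $g$ and $\delta$ as inputs in (12). Then $(x^\perp,z)$ is the state of a linear system with output $F$. This system is Hurwitz: with zero inputs, $|x^\perp|^2/2+|z|^2/(2\eta)$ has derivative $-x^\top Lx$, and LaSalle's principle applies as before. In particular,
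$$\|z\|\le C(\|g\|+\|\delta\|+b).\tag{15}$$

To bound the gain from $g$ to $W^{-1/2}F$, set $\delta=0$ and let $s\ne0$ be purely imaginary. On $\mathbf 1^\perp$, define
$$R_\eta=(sI+L+\eta L\Pi L/s)^{-1}.$$
The matrix being inverted has Hermitian part $L$, so $|R_\eta|\le1/\lambda^*$. In the frequency domain, $x^\perp=-R_\eta g^\perp$ and $L(x+z)=-(I-sR_\eta)g^\perp$. The resolvent identity gives
$$I-sR_\eta=LR_0+\eta R_0L\Pi LR_\eta.$$
Since $|LR_0|=|R_0L|\le1$, this matrix has norm at most $1+2\eta/\lambda^*=1+\nu$. Furthermore,
$$|W^{-1/2}F|=|L^{1/2}(x+z)|\le|L(x+z)|/\sqrt{\lambda^*}.$$
By (2), the gain is at most $(1+\nu)\sigma\sqrt n$. Causality and superposition now yield
$$\|W^{-1/2}F\|\le(1+\nu)\sigma\sqrt n\,\|g\|+C(\|\delta\|+b).\tag{16}$$

*Step 2: the size of the injections.* By (12) and (15), the vector of all messages satisfies $\|y\|\le C(N+\|\delta\|+b)$. By (14), $\|\delta\|\le\gamma\|y\|+Cb$. The condition $\psi>0$ forces $\gamma^2<1/(2C_0)$. If $C_0$ is large enough, we can solve these inequalities and obtain
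$$\|\delta\|\le C(\gamma N+b),\qquad\|y\|+\|z\|\le C(N+b).\tag{17}$$

Put $\rho=\|W^{1/2}r\|$. Since $\lambda^*|x^\perp|^2\le|W^{1/2}(r+\delta^x)|^2$, we also have
$$\max_j\|x_j\|\le\frac{\|x\|}{\sqrt n}+\|x^\perp\|\le\frac{\|x\|}{\sqrt n}+C(\rho+\gamma N+b).\tag{18}$$

*Step 3: the energy balance.* Integrate (13) and apply (14) to each channel separately. This gives
$$\langle x,g\rangle+\rho^2\le2\gamma\sum_ew_e\|r_e\|\|z_{e^-}\|+2\gamma\sum_e\|x_{e^-}\|\|F_e\|+Cb(N+b).$$
Because $\sum_ew_e=1$, the Cauchy–Schwarz inequality gives $\sum_ew_e\|r_e\|\le\rho$ and $\sum_e\|F_e\|\le\|W^{-1/2}F\|$. Substituting (16)–(18), we obtain
$$\langle x,g\rangle+\rho^2\le2(1+\nu)\sigma\gamma\|x\|\|g\|+C\gamma\rho(N+b)+C\gamma^2N^2+Cb(N+b).$$
Now use $2\|x\|\|g\|\le N^2$ and $C\gamma\rho(N+b)\le\rho^2+C^2\gamma^2(N+b)^2/4$. Together with (3), this yields
$$\frac{\sqrt\kappa}{\kappa+1}N^2\le\big((1+\nu)\sigma\gamma+C\gamma^2\big)N^2+Cb(N+b).$$
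For $C_0\ge C$ we conclude that $\psi N^2\le Cb(N+b)$. Since $\psi\le1$, it follows that $N\le Cb/\psi$. Divide by $\sqrt T$, let $T\to\infty$, and take $C_0$ at least as large as this last constant. ∎

### C. The Optimal Margin

The constant $C_0$ depends on the graph. For bounds that are uniform in the network size, we use a simpler algorithm.

**Proposition 1.** *For every $\mathcal G$ and every $\kappa>1$, some $0$-accurate linear algorithm tolerates $\gamma=1/(4\Delta\sqrt\kappa)$.*

*Proof.* Take a breadth-first tree rooted at agent 1, with parent map $\pi$. Agent $i$ sends $x_i$ to its children and $s_i$ to its parent, where
$$s_i=\nabla f_i(x_i)+\sum_{\pi(j)=i}s_j^a,\qquad\dot x_1=-s_1,\qquad\dot x_i=\beta(x^a_{\pi(i)}-x_i)\quad(i\ne1).$$
The point $x^*\mathbf 1$ is an attack-free equilibrium. Pass to deviations and define $g$ and $b$ as before, so that (14) holds. Constants $C$ may now depend on $\mathcal G$ and $\kappa$, but not on $\beta\ge1$.

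We have $(1+\gamma)^\Delta-1\le e^{1/4}/(4\sqrt\kappa)$ and $e^{1/4}<4/3$. So we can fix $\alpha$ with $(1+\gamma)^\Delta-1<\alpha<1/(3\sqrt\kappa)$. Induction from the leaves gives
$$\Big\|s_1-\sum_jg_j\Big\|\le\alpha\sum_j\|g_j\|+Cb.\tag{19}$$
In particular, $\|\dot x_1\|\le C(\|x\|+b)$.

Let $u_i=x_i-x_1$. The filter $\beta/(s+\beta)$ has gain one, so
$$\|u_i\|\le(1+\gamma)\|u_{\pi(i)}\|+\gamma\|x_1\|+\|\dot x_1\|/\beta+Cb.$$
Induction from the root gives $\|u_i\|\le((1+\gamma)^\Delta-1)\|x_1\|+C\|x\|/\beta+Cb$. Since $\|x\|\le\sqrt n(\|x_1\|+\max_i\|u_i\|)$, a sufficiently large $\beta$ ensures
$$\max_i\|u_i\|\le\alpha\|x_1\|+Cb.\tag{20}$$

By (3), $\langle x_j,g_j\rangle\ge\|x_j\|\|g_j\|/\sqrt\kappa$. Combining this with (19) and (20), we find
$$\langle x_1,s_1\rangle\ge(\kappa^{-1/2}-3\alpha)\|x_1\|\sum_j\|g_j\|-Cb(\|x_1\|+b).$$
The root's update gives $\langle x_1,s_1\rangle\le Cb(\|x_1\|+b)$. As $\sum_j\|g_j\|\ge\mu\|x_1\|$, we obtain $\|x_1\|\le Cb$ and then $\|x\|\le Cb$. Hence $\gamma$ is tolerated.

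Without attacks we may take $b=|x(0)|$, so $\int_0^\infty|x|^2\le C|x(0)|^2$. The vector field is globally Lipschitz, so $|\tfrac d{dt}|x|^2|$ is at most a constant times $|x|^2$. It follows that $|x(t)|$ stays below a fixed multiple of $|x(0)|$ and tends to zero. The equilibrium is therefore GAS. ∎

**Corollary 1.** *For every fixed connected graph,*
$$\lim_{\kappa\to\infty}\sqrt\kappa\,\gamma^*(\mathcal G,\kappa)=\frac1\sigma=\sqrt{n\lambda^*}.$$
*On any family of graphs with $\Delta/\sigma$ bounded, $\gamma^*=\Theta(1/(\Delta\sqrt\kappa))$, uniformly over the family and over $\kappa\ge2$.*

*Proof.* Theorem 1 gives $\limsup\sqrt\kappa\,\gamma^*\le1/\sigma$. For any $a\in(0,1)$, choose $\nu$ with $(1+\nu)a<1$. Then $\gamma=a/(\sigma\sqrt\kappa)$ satisfies $\psi>0$ for all large $\kappa$, and Theorem 2 gives $\liminf\sqrt\kappa\,\gamma^*\ge a/\sigma$. This proves the limit.

Under the hypotheses of the second claim, $\theta\Delta$ is bounded and $\theta=O(1/(\Delta\sqrt\kappa))$. The claim then follows from Theorem 1 and Proposition 1. ∎

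**Remark 3.** The strictly convex objectives allowed in [1] include those of Assumption 1 for every $\kappa$. By Theorem 1, a linear algorithm that has a GAS equilibrium at the exact optimum for all such objectives cannot tolerate any fixed $\gamma>0$ on all of them.

## IV. AN ILLUSTRATIVE EXAMPLE

The limit in Corollary 1 has a closed form on standard graphs.

| Graph | Optimal embedding | $\lim_{\kappa\to\infty}\sqrt\kappa\,\gamma^*$ |
|---|---|---|
| Path | equally spaced points on a line | $\sqrt{12/(n^2-1)}$ |
| Cycle | regular polygon | $2\sin(\pi/n)$ |
| Complete | regular simplex | $\sqrt{2n/(n-1)}$ |

The first and third embeddings are optimal because they realize every graph distance. The second is optimal by (2), since uniform weights give $\lambda_2=4\sin^2(\pi/n)/n$. Paths and cycles satisfy $\Delta/\sigma\le\sqrt{12}$, so their margin is $\Theta(1/(n\sqrt\kappa))$ for all $\kappa\ge2$.

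For a cycle of four agents with $\kappa=10^4$, Proposition 1 and Theorem 1 give $0.00125\le\gamma^*\le0.0154$. The asymptotic formula gives $0.0141$. For a path of 100 agents with $\kappa=100$, Theorem 1 gives $\gamma^*<0.01$. On that network, injections with one percent of the $L_2$ norm of each message can destabilize every sufficiently accurate linear algorithm, for suitable objectives.

## V. CONCLUSION AND FUTURE WORK

High gain attenuates bounded injections on any connected network, but linear algorithms face a limit when the injections scale with the messages. For large condition numbers, the limit is asymptotic to $\sqrt{n\lambda^*/\kappa}$. One virtual state per agent and two channels per link direction suffice to reach it, and more of either cannot improve the leading constant.

The exact margin at a fixed $\kappa$ remains open. The attack of Theorem 1 is time-varying and uses nonquadratic objectives chosen for the algorithm, so the margin may be larger for quadratic objectives or time-invariant attackers. It would also be useful to know how much nonlinear encoding of the messages can add.
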